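\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Universal Constants for Converting Stopping Intensities into Stopping Times: A Boundary Layer Approach}
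\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intensity-based methods for continuous time optimal stopping produce a stopping intensity capped at a level $M$, which must then be turned into a stopping time. Bo, Huang and Wang stop when the accumulated intensity reaches a threshold, which they train by gradient ascent. We ask what the best threshold is, and whether another conversion does better. For a diffusion in any dimension that starts in the continuation region and meets the free boundary at regular points, we prove that the best threshold tends to $1/\pi$ as $M\to\infty$, whatever the coefficients and rewards. Its regret is asymptotically $1-2/\pi$ times that of the greedy rule, which is of order $1/M$. We then remove the term of order $1/M$ altogether, by stopping when $M$ times the stopping gap reaches the fraction $1-1/e$ of the local cost of waiting, with a slowly growing threshold as a safeguard. No other fraction works. Where the free boundary is smooth, this level set locates it within $O(1/M)$, whereas the greedy boundary is at distance of order $M^{-1/2}$. We verify the hypotheses for the American put and for multidimensional change-point detection.
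\end{abstract}

\section{Introduction}

An optimal stopping problem can be recast as a control problem by letting the agent choose the hazard rate of stopping (Gy\"ongy and \v{S}i\v{s}ka \cite{GS}). Randomization of this kind underlies recent reinforcement learning methods, such as those of Dong \cite{Dong}, Dai et al.\ \cite{DSXZ} and Bo, Huang and Wang \cite{BHW}. In \cite{BHW}, the intensity lies in $[M^{-1},M]$. The optimal one equals $M$ where the \emph{stopping gap} $\Delta^M$, the payoff minus the capped value, is nonnegative, and $M^{-1}$ elsewhere. Two ways back to an ordinary stopping time are proposed there. The \emph{greedy rule} stops as soon as $\Delta^M\ge0$. The \emph{threshold rule} stops when the accumulated intensity reaches a number $y$. Its reward $\cQ^M(y)$ is maximized by gradient ascent, after the drift $\mu$ of the reward process has been learned. The greedy rule and the best threshold rule are shown to have regret $O(M^{-1/2})$.

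Earlier work on the effect of the cap has concentrated on the capped value, which solves a penalized obstacle problem. Its error is $O(1/M)$ for payoffs without concave kinks (Howison, Reisinger and Witte \cite{HRW}, Gobet and Wang \cite{GW}). Wang and Zhou \cite{WZ} obtain this rate along a policy iteration with increasing cap, and prove that the induced stopping times converge. Dupuis and Wang \cite{DW} found the asymptotics of the value and the boundary for a perpetual call exercised at Poisson times. The closest work is \cite{HRW}, where formal matched asymptotic expansions for the Black--Scholes put give the shape of the penalized solution near the free boundary, the displacement of that boundary, and the leading error in the value. We know of no result on the maximizer of $\cQ^M$, and of no stopping rule built from $\Delta^M$ and $\mu$ that has been proved to beat the order $1/M$.

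We ask which threshold is best, and how much of the error caused by the cap can be undone in the conversion. Write $k=-\mu$ for the local cost of waiting, and let $K$ be the expected value of $k$ at the optimal stopping time, counting only paths that stop before the horizon. For this summary, suppose that the state starts in the continuation region and that $K>0$. We make three contributions.

First, we show that the regret of the threshold $y$, multiplied by $M$, converges to
\[
K\Big(y-2\sqrt{y/\pi}+\frac12\Big)
\]
in a sense that forces the maximizers of $\cQ^M$ to converge to $1/\pi$ (Theorem \ref{thm:threshold}). So for large $M$ the threshold need not be learned: it suffices to stop after spending a total time $1/(\pi M)$ in $\{\Delta^M\ge0\}$. The leading constant falls from $K/2$ for the greedy rule to $(1/2-1/\pi)K$, a reduction of about $64\%$.

Second, we consider stopping when $M\Delta^M$ reaches $\theta k$, with a large threshold as a safeguard. The leading constant is then $\frac K2(1+\log(1-\theta))^2$, which vanishes exactly at $\theta=1-1/e$ (Theorem \ref{thm:level}). This rule has regret $o(1/M)$, although it uses only the two functions that are learned in \cite{BHW}.

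Third, near a smooth part of the free boundary we show that the level set $\{M\Delta^M=(1-1/e)k\}$ is within $O(1/M)$ of that boundary, and that the regret incurred there is $O(M^{-2})$ (Theorem \ref{thm:boundary}). The classical route from a uniform error bound to an interface bound (Nochetto \cite{Nochetto}) loses a square root, and gives $O(M^{-1/2})$.

The profile $w$ in \eqref{eq:w} is the one computed formally in \cite[Section 3.1]{HRW}, and the value $w(0)=1-1/e$ can be read off from their formulas. We prove that this profile governs the stopped process in any dimension, without ellipticity, assuming only a pointwise expansion of the value function at the optimal stopping point. The idea of cancelling a leading error with a universal constant comes from continuity corrections for discrete monitoring \cite{Chernoff,BGK,GM}. Those corrections move the boundary by a multiple of the normal volatility, which our rules do not need to know.

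The paper proceeds as follows. Section \ref{sec:problem} sets up the stopping rules, and Section \ref{sec:layer} describes the boundary layer. Sections \ref{sec:threshold} and \ref{sec:level} contain the main theorems. Section \ref{sec:examples} treats the two examples of \cite{BHW}. Section \ref{sec:proofs} collects the proofs.

\medskip
\noindent{\bf Notations.} Points of time-space are written $z=(t,x)$.
\begin{center}
\begin{tabular}{ll}
$\beta^+,\ \beta^-$ & $\max(\beta,0)$ and $\max(-\beta,0)$\\
$\dist(z,z')$ & The parabolic distance $|x-x'|+|t-t'|^{1/2}$\\
$\psi_{z,r}(s,\xi)$ & The rescaled function $r^{-2}\psi(t+r^2s,x+r\xi)$\\
$\Pb_z,\ \E_z$ & Probability and expectation given $X_t=x$, with all clocks started at time $t$\\
$a$ & The constant $1/\sqrt2$\\
$C$ & A constant independent of $M$, which may change from line to line
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

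Fix $T>0$. Let $W$ be an $m$-dimensional Brownian motion, $\eta$ an independent square-integrable random vector, and $(\F_t)$ the augmented filtration that they generate. The state satisfies
\[
\d X_t=b(t,X_t)\d t+\sigma(t,X_t)\d W_t,\qquad X_0=\eta,
\]
in an open set $\mathcal O\subset\R^d$ that it cannot leave. Put $Z_t=(t,X_t)$, $\cD=[0,T]\times\mathcal O$ and $\cL=\partial_t+b^\top\nabla_x+\frac12\tr(\sigma\sigma^\top\nabla_x^2)$. For stopping times $\tau\le T$, define
\[
\Phi_t=\int_0^tf(Z_s)\d s+g(Z_t),\qquad V=\sup_\tau\E[\Phi_\tau],\qquad \Reg(\tau)=V-\E[\Phi_\tau].
\]
Let $v(z)$ be the value of the problem started at $z$, and set
\[
u=v-g\ge0,\qquad \cS=\{u=0\},\qquad \tau^*=\inf\{t;\ Z_t\in\cS\}\le T.
\]
On the relatively open set $\cD_g\subset\cD$ where $g$ is locally $C^{1,2}$, the \emph{cost of waiting} is $k=-(f+\cL g)$.

We call $z=(t,x)\in\cD_g$ a \emph{regular point} if $0<t<T$, $k(z)>0$, and there is a vector $\nu=\nu(z)$ with $|\sigma(z)^\top\nu|=1$ such that
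\begin{equation}\label{eq:regular}
u(t',x')=k(z)\big((\nu^\top(x'-x))^-\big)^2+o\big(|x'-x|^2+|t'-t|\big)\quad\text{as }(t',x')\to z.
\end{equation}
This is the usual notion for obstacle problems: the blow-up of $u$ is a half-space solution. The following assumption is in force throughout.

\begin{ass}\label{ass}
\begin{itemize}
\item[\rm(A1)] The functions $b,\sigma$ are continuous on $[0,T]\times\R^d$ and Lipschitz in $x$ uniformly in $t$, $f$ is continuous with quadratic growth, and $g$ is Lipschitz.
\item[\rm(A2)] For some constant $\bar k>0$, the process $\Phi_s+\bar ks$ is a submartingale under every $\Pb_z$, $z\in\cD$.
\item[\rm(A3)] Almost surely on $\cE:=\{0<\tau^*<T\}$, the point $Z_{\tau^*}$ is regular. Almost surely on $\{\tau^*=0\}$, the point $Z_0$ is in the interior of $\cS\cap\cD_g$ relative to $\cD$, and $k(Z_0)>0$.
\end{itemize}
\end{ass}

Condition (A2) holds when $g\in C^{1,2}$ and $k\le\bar k$, and it allows convex kinks such as that of the put. It implies $k\le\bar k$ on $\cD_g$. Condition (A3) places no restriction on parts of the free boundary that are reached with probability zero. The model enters our limits through the two constants
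\[
K=\E[k(Z_{\tau^*})\one_\cE],\qquad K_0=\E[k(Z_0)\one_{\{\tau^*=0\}}].
\]

For $M>1$, let $v^M$ be the value function when stopping before $T$ occurs at a controlled intensity in $[M^{-1},M]$, and let $\Delta^M=g-v^M$. The functions $v$ and $v^M$ are continuous with quadratic growth \cite[Section 8]{EKPPQ}, and $\Delta^M(T,\cdot)=0$. By \cite[Lemma 3.4]{BHW}, the intensity $\lambda^M=M\one_{\{\Delta^M\ge0\}}+M^{-1}\one_{\{\Delta^M<0\}}$ is optimal, and
\begin{equation}\label{eq:bsde}
v^M(Z_t)+\int_0^t\big(f+M(\Delta^M)^+-M^{-1}(\Delta^M)^-\big)(Z_s)\d s\quad\text{is a martingale.}
\end{equation}

Fix a continuous function $\kappa\ge0$ on $\cD$ that equals $k$ on $\cS\cap\{k>0\}$. For smooth $g$, take $\kappa=k^+$. For $y>0$ and $\theta\in[0,1)$, we study the stopping times
\begin{align*}
\tau^M_y&=\inf\Big\{t;\ \int_0^t\lambda^M(Z_s)\d s\ge y\Big\}\wedge T,\\
\rho^M_y&=\inf\Big\{t;\ M\int_0^t\one_{\{\Delta^M(Z_s)\ge0\}}\d s\ge y\Big\}\wedge T,\\
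\varsigma^M_\theta&=\inf\big\{t;\ M\Delta^M(Z_t)\ge\theta\kappa(Z_t)\big\}\wedge T.
\end{align*}
The first is the threshold rule of \cite{BHW}, with reward $\cQ^M(y)=\E[\Phi_{\tau^M_y}]$. The second omits the small intensity $M^{-1}$ from the clock, and we set $\rho^M_\infty=T$. The third is the only one that needs $\kappa$. For $\theta=0$ it is the greedy rule of \cite[Corollary 4.4]{BHW}.

\section{Boundary Layer of the Stopping Gap}\label{sec:layer}

We begin with some standard facts. The first splits the regret into a cost of stopping early and a cost of stopping late.

\begin{lemma}[Regret Representation]\label{lem:basic}
There is an adapted process $A$, with $A_0=0$ and $0\le\d A_t\le\bar k\one_\cS(Z_t)\d t$, such that $v(Z_t)+\int_0^tf(Z_s)\d s+A_t$ is a martingale. For every stopping time $\tau\le T$,
\begin{equation}\label{eq:regret}
\Reg(\tau)=\E[u(Z_\tau)+A_\tau].
\end{equation}
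Moreover, for a constant $C_0$ independent of $M$,
\begin{equation}\label{eq:apriori}
0\le M(u+\Delta^M)(z)\le H(z):=\E_z\Big[\bar k\one_{\{\tau^*<T\}}+\int_t^{\tau^*}u(Z_s)\d s\Big]\le C_0(1+|x|^2).
\end{equation}
If $Z$ stays in $\cS\cap\{k>0\}$ up to a stopping time $\vartheta$, $\Pb_z$-a.s., then
\begin{equation}\label{eq:interior}
M\Delta^M(z)\ge\E_z\Big[\int_t^\vartheta Me^{-M(s-t)}k(Z_s)\d s\Big].
\end{equation}
\end{lemma}

In particular $\cS\subset\{\Delta^M\ge0\}$. The layer between these two sets is described by
\begin{equation}\label{eq:w}
w(\beta)=\begin{cases}\frac12-\beta^2,&\beta\le-a,\\[2pt] 1-e^{-1-\sqrt2\beta},&\beta\ge-a.\end{cases}
\end{equation}
This function is $C^2$, concave and strictly increasing. It solves $\frac12w''=w^+-1$, and $\frac12\le w(\beta)+(\beta^-)^2\le1$. It takes the value $\theta\in[0,1)$ at the point $c_\theta-a$, where
\[
c_\theta=-a\log(1-\theta).
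\]

We say that a sequence $(z_j,r_j)$ is \emph{flat} if $r_j\to0^+$, $z_j$ tends to a regular point $\bar z$, and there is $\beta_0\in\R$ such that
\[
u_{z_j,r_j}(s,\xi)\to k(\bar z)\big((\beta_0+\nu(\bar z)^\top\xi)^-\big)^2\quad\text{locally uniformly on }\R\times\R^d.
\]
Under $\Pb_{z_j}$ we then put
\[
\xi^j_s=r_j^{-1}(X_{t_j+r_j^2s}-x_j),\qquad\beta^j_s=\beta_0+\nu(\bar z)^\top\xi^j_s,\qquad A^j_s=r_j^{-2}A_{t_j+r_j^2s}.
\]
By (A1), $\xi^j$ converges in law to $\sigma(\bar z)W$. Hence $\beta^j$ converges in law to a standard Brownian motion $\beta$ started at $\beta_0$.

\begin{lemma}[Boundary Layer]\label{lem:layer}
Let $(z_j,r_j)$ be flat and $M_j=r_j^{-2}$. Then
\begin{itemize}
\item[\rm(i)] $A^j_s-k(\bar z)\int_0^s\one_{\{\beta^j_l>0\}}\d l\to0$ in probability, locally uniformly in $s\ge0$;
\item[\rm(ii)] $(\Delta^{M_j})_{z_j,r_j}(s,\xi)\to k(\bar z)\,w(\beta_0+\nu(\bar z)^\top\xi)$ locally uniformly on $\R\times\R^d$.
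\end{itemize}
\end{lemma}

The next result transfers this local picture to the process started at $Z_0$. Let $B$ be a scalar Brownian motion from $0$, independent of $X$. Given $y_M\to y\in(0,\infty)$, we consider two cases:
\begin{itemize}
\item[(a)] $\hat\tau^M=\tau^M_{y_M}$ or $\hat\tau^M=\rho^M_{y_M}$, with $\zeta=\zeta_0=y$;
\item[(b)] $\hat\tau^M=\varsigma^M_\theta\wedge\rho^M_{y_M}$, with $\zeta=y\wedge\inf\{s\ge0;\ |B_s|=c_\theta\}$ and $\zeta_0=0$.
\end{itemize}

\begin{prop}[Limit Law of the Regret]\label{prop:limit}
In both cases, as $M\to\infty$, we have $\hat\tau^M\to\tau^*$ in probability and $\Pb(\tau^*<T,\ \Delta^M(Z_{\hat\tau^M})<0)\to0$. Under $\Pb(\,\cdot\cap\cE)$, the vector $M\big(u(Z_{\hat\tau^M}),A_{\hat\tau^M},\min_{t\le\hat\tau^M}u(Z_t)\big)$ converges in law to $k(Z_{\tau^*})\,\Xi$, where
\[
\Xi=\Big(\big((a-|B_\zeta|)^+\big)^2,\ \int_0^\zeta\one_{\{|B_s|>a\}}\d s,\ \big((a-\max_{s\le\zeta}|B_s|)^+\big)^2\Big).
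\]
Furthermore,
\begin{equation}\label{eq:mean}
M\,\E\big[(u\one_{\{\Delta^M\ge0\}})(Z_{\hat\tau^M})+A_{\hat\tau^M}\big]\to K\,\E\big[(|B_\zeta|-a)^2\big]+K_0\zeta_0.
\end{equation}
In case {\rm(b)} one may take $y_M=y=\infty$, provided that the variables $MA_{\varsigma^M_\theta}$ are uniformly integrable.
\end{prop}

\section{The Optimal Threshold}\label{sec:threshold}

While the clock runs at rate $M$, the rescaled depth of the state in $\{\Delta^M\ge0\}$ behaves like $|B|$, and the true boundary lies at depth $a$. By \eqref{eq:mean}, the regret measures the mean squared distance from that depth. Since $\E|B_y|=\sqrt{2y/\pi}$, the limit in case (a) is
\[
\Psi(y)=K\Big(y-2\sqrt{y/\pi}+\frac12\Big)+K_0y.
\]
This leads to our first main result.

\begin{theorem}[Universal Threshold]\label{thm:threshold}
As $M\to\infty$, the following hold.
\begin{itemize}
\item[\rm(i)] $M\Reg(\rho^M_y)\to\Psi(y)$ locally uniformly on $(0,\infty)$.
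\item[\rm(ii)] $M(V-\cQ^M)\to\Psi$ in $L^1_{\rm loc}(0,\infty)$, and $\liminf M(V-\cQ^M(y_M))\ge\Psi(y)$ whenever $y_M\to y\in(0,\infty)$.
\item[\rm(iii)] Suppose that $K>0$, and let $\hat y_M$ maximize $\cQ^M$ over $(0,\infty)$ up to an error $o(1/M)$. Then
\[
\hat y_M\to y^*:=\frac1\pi\Big(\frac K{K+K_0}\Big)^2,\qquad M\big(V-\cQ^M(\hat y_M)\big)\to\Psi(y^*)=\frac K2-\frac{K^2}{\pi(K+K_0)}.
\]
In particular, if $Z_0\notin\cS$ a.s., then $\hat y_M\to1/\pi$, and both $\tau^M_{\hat y_M}$ and $\rho^M_{1/\pi}$ have regret $(\frac12-\frac1\pi)K/M+o(1/M)$.
\end{itemize}
\end{theorem}

\begin{remark}
The randomized rule draws $y$ from the standard exponential law. By {\rm(ii)} and Fatou's lemma, its regret is at least $(K/2+K_0+o(1))/M$. For the put, this is the constant predicted in \cite[Section 3.1.5]{HRW}. Thus the best deterministic threshold improves on the randomized rule at leading order.
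\end{remark}

\begin{remark}
The derivative of $\cQ^M$ is estimated in \cite{BHW} by averaging $-(k/\lambda^M)(Z_{\tau^M_y})\one_{\{\tau^M_y<T\}}$ over sample paths. By Proposition \ref{prop:limit}, on $\{\tau^*<T\}$ this variable times $M$ tends in probability to $-k(Z_{\tau^*})<0$, for every $y$. A typical such path therefore pushes the threshold down, even when it is already below $y^*$. Knowing $y^*$ avoids this difficulty.
\end{remark}

\begin{remark}
Condition {\rm(A3)} cannot be dropped. Take $g=0$ and $f=t_1-t$ with $0<t_1<T$, so that $\tau^*=t_1$. Where $\Delta^M$ is nonnegative, it equals $\int_t^Te^{-M(s-t)}(s-t_1)\d s$. It changes sign at $t_1-M^{-1}+o(M^{-1})$, and the best threshold tends to $1$.
\end{remark}

\section{Stopping Without First-Order Regret}\label{sec:level}

A threshold rule stops at a random depth, which is why $\min\Psi>0$. The size of the stopping gap, unlike its sign, determines the depth. The true boundary corresponds to $c_\theta=a$, that is, to
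\[
\theta^*=w(0)=1-1/e.
\]
The layer analysis says nothing about paths that pass near irregular points, so we keep $\rho^M_y$ as a safeguard against long waits in $\cS$.

\begin{theorem}[Universal Level]\label{thm:level}
For every $\theta\in[0,1)$, the limit $\Psi_\theta(y)=\lim_{M\to\infty}M\Reg(\varsigma^M_\theta\wedge\rho^M_y)$ exists locally uniformly in $y\in(0,\infty)$, and
\[
\lim_{y\to\infty}\Psi_\theta(y)=\frac K2\big(1+\log(1-\theta)\big)^2,\qquad\Psi_{\theta^*}(y)\le\frac K2e^{-\pi^2y/4}.
\]
The greedy rule satisfies $M\Reg(\varsigma^M_0)\to K/2$. In contrast, there is $\bar y_M\to\infty$ such that
\[
\Reg\big(\varsigma^M_{\theta^*}\wedge\rho^M_{y_M}\big)=o(1/M)\quad\text{whenever }y_M\to\infty\text{ and }y_M\le\bar y_M.
\]
\end{theorem}

The sequence $\bar y_M$ is not explicit. However, the fixed choice $y=4$ already divides the constant of the greedy rule by more than $10^4$, and for the put no safeguard is needed (Proposition \ref{prop:put}). We do not obtain a global rate in the term $o(1/M)$. Near a smooth part of the boundary, we have the following rates.

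\begin{theorem}[Recovery of the Free Boundary]\label{thm:boundary}
Let $z_0\in\cD_g$ with $0<t_0<T$. Suppose that, near $z_0$,
\begin{equation}\label{eq:smooth}
u=k(\phi^-)^2,\qquad k,\phi\in C^{1,2},\qquad k>0,\qquad\phi(z_0)=0,\qquad|\sigma^\top\nabla_x\phi|^2=1+O(|\phi|).
\end{equation}
Then $z_0$ has a compact neighborhood $U$ on which, for large $M$,
\begin{equation}\label{eq:expansion}
\big|M\Delta^M-k\,w(\sqrt M\phi)\big|\le C\big(M^{-1/2}+\phi^-\big).
\end{equation}
For each $\theta\in[0,1)$ there is a constant $C_\theta$ such that, within $U$ and for large $M$,
\begin{equation}\label{eq:sandwich}
\Big\{\phi\ge\frac{c_\theta-a}{\sqrt M}+\frac{C_\theta}M\Big\}\subset\{M\Delta^M\ge\theta k\}\subset\Big\{\phi\ge\frac{c_\theta-a}{\sqrt M}-\frac{C_\theta}M\Big\}.
\end{equation}
If $\kappa=k$ near $z_0$ and $\varsigma=\varsigma^M_{\theta^*}$, then the part of the regret \eqref{eq:regret} incurred in $U$ satisfies
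\begin{equation}\label{eq:localregret}
\E\Big[(u\one_U)(Z_\varsigma)+\int_0^\varsigma\one_U(Z_t)\d A_t\Big]\le CM^{-2}.
\end{equation}
\end{theorem}

Since $\cS=\{\phi\ge0\}$ near $z_0$, the level $\theta^*$ recovers the free boundary within $O(1/M)$. Every other level misses it by a distance of exact order $M^{-1/2}$.

\begin{remark}
Theorems \ref{thm:threshold} and \ref{thm:level} remain true if the rules use a continuous function $h^M$ with $\Delta^M\le h^M\le\Delta^M+o(1/M)$ uniformly, in place of $\Delta^M$. Indeed, their proofs use the gap only through \eqref{eq:apriori}, \eqref{eq:interior} and Lemma \ref{lem:layer}{\rm(ii)}, and these hold for $h^M$ with $H+o(1)$ in place of $H$. Any continuous estimate with a known uniform error bound $o(1/M)$ qualifies once that bound is added to it. We do not study how much data this accuracy requires.
\end{remark}

\section{Examples}\label{sec:examples}

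We check Assumption \ref{ass} in the two examples of \cite{BHW}. In both, (A1) holds after modifying the data outside $\mathcal O$. Let $\cS_0=\{x;\ (0,x)\in\cS\}$, and assume that $\Pb(\eta\in\partial\cS_0)=0$. In these examples $\cS_0$ is a monotone set, so this holds whenever $\eta$ has a density.

\subsection{The American put}

Let $\mathcal O=(0,\infty)$, $\d X_t=\gamma X_t\d t+\sigma X_t\d W_t$ and $f=0$, and let $g(t,x)=e^{-\gamma t}(P-x)^+$, with $\gamma,\sigma,P>0$. We take $\kappa=\gamma Pe^{-\gamma t}$, which equals $k$ for $x<P$. The payoff does not need to be smoothed.

\begin{prop}\label{prop:put}
Assumption \ref{ass} holds, and \eqref{eq:smooth} holds at every point of $\partial\cS$ with $0<t<T$. For all $\theta\in[0,1)$,
\[
M\Reg(\varsigma^M_\theta)\to\frac{\gamma P}2\,\E\big[e^{-\gamma\tau^*}\one_\cE\big]\big(1+\log(1-\theta)\big)^2.
\]
\end{prop}

In undiscounted terms, the holder should exercise when the intrinsic value first exceeds the capped price by $(1-1/e)\gamma P/M$. This margin does not involve the volatility.

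As an independent check, consider the perpetual put with intensities in $[0,M]$. Put $\alpha=2\gamma/\sigma^2$, and let $n>1$ solve $\frac12\sigma^2(n-1)(n+\alpha)=M$. The true boundary is $x^*=\alpha P/(1+\alpha)$. Below the greedy boundary $x_M$, the undiscounted gap is $\frac{\gamma P}{\gamma+M}(1-(x/x_M)^n)$. Above it, the capped value is $(P-x_M)(x/x_M)^{-\alpha}$. Matching derivatives gives $x^*/x_M=1-(n+\alpha)^{-1}$, so the gap at $x^*$ equals
\[
\frac{\gamma P}{\gamma+M}\Big(1-\Big(1-\frac1{n+\alpha}\Big)^n\Big)\sim\Big(1-\frac1e\Big)\frac{\gamma P}M.
\]

\subsection{Detection of the first change-point}

Following \cite{EW,BHW}, let $\mathcal O=(0,1)^d$ and
\[
\d X^i_t=b_i(1-X^i_t)\d t+\sigma_iX^i_t(1-X^i_t)\d W^i_t,\qquad b_i,\sigma_i>0.
\]
With $q(x)=1-\prod_i(1-x_i)$ and $c>0$, take $g=q$ and $f=-cq$. Then $k=cq-(1-q)\sum_ib_i$.

\begin{prop}\label{prop:detection}
Assumption \ref{ass} holds in every dimension $d$. Hence Theorems \ref{thm:threshold} and \ref{thm:level} apply, with $\kappa=k^+$.
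\end{prop}

\section{Proofs of Results}\label{sec:proofs}

Limits in $M$ are taken along an arbitrary sequence. We write $\doteq$ for equality up to the differential of a local martingale. All $(\F_t)$-martingales are continuous.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The process $\Gamma_t=v(Z_t)+\int_0^tf(Z_s)\d s$ is the Snell envelope of $\Phi$. Its Doob--Meyer compensator $A$ is continuous and increases only when $Z\in\cS$ (see \cite{EKPPQ}). For $s<t$ and a stopping time $\tau\ge s$, (A2) gives
\[
\E[\Phi_\tau|\F_s]\le\E[\Phi_{\tau\vee t}|\F_s]+\bar k(t-s)\le\E[\Gamma_t|\F_s]+\bar k(t-s).
\]
Thus $\Gamma_t+\bar kt$ is a submartingale, and $\bar kt-A_t$ is nondecreasing. Optional sampling gives $V=\E[\Gamma_\tau+A_\tau]$, which is \eqref{eq:regret}.

A randomized rule is a mixture of stopping times, so $u+\Delta^M=v-v^M\ge0$. The constant intensity $M$ stops after a mean time of at most $1/M$, so (A2) gives $\Delta^M\le\bar k/M$. Since $A_{\tau^*}=0$ and $(\Delta^M)^-\le u$, it follows from \eqref{eq:bsde} that
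\[
(v-v^M)(z)\le\E_z\Big[\Delta^M(Z_{\tau^*})+\frac1M\int_t^{\tau^*}u(Z_s)\d s\Big]\le\frac{H(z)}M.
\]
The quadratic growth of $u$ completes \eqref{eq:apriori}. While $Z\in\cD_g$, It\^o's formula for $g$ yields
\begin{equation}\label{eq:dynamics}
\d u(Z_t)\doteq k(Z_t)\d t-\d A_t,\qquad\d\Delta^M(Z_t)\doteq\big(M(\Delta^M)^+-M^{-1}(\Delta^M)^--k\big)(Z_t)\d t.
\end{equation}
As $\Delta^M\ge0$ on $\cS$, the process $e^{-M(s-t)}\Delta^M(Z_s)+\int_t^se^{-M(l-t)}k(Z_l)\d l$ is a nonnegative local martingale up to $\vartheta$. It is therefore a supermartingale, which gives \eqref{eq:interior}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
Write $k$ for $k(\bar z)$. Fix $R>0$, and stop all processes at $\vartheta_j=R^2\wedge\inf\{s;\ |\xi^j_s|\ge R\}$. For large $j$, the path of $Z$ then stays in $\cD_g$. In this proof, $o(1)$ denotes a quantity bounded by a deterministic sequence that tends to zero for fixed $R$. The process $\beta^j$ has drift $o(1)$ and quadratic variation rate $1+o(1)$.

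(i) By \eqref{eq:dynamics} and flatness, $k((\beta^j_s)^-)^2+A^j_s-ks$ is a martingale plus $o(1)$. By It\^o's formula, so is $k((\beta^j_s)^-)^2-k\int_0^s\one_{\{\beta^j_l\le0\}}\d l$. Subtracting, we find that
\[
A^j_s-k\int_0^s\one_{\{\beta^j_l>0\}}\d l
\]
is within a deterministic $\epsilon_j\to0$ of a martingale $N^j$ with $N^j_0=0$. The displayed process is $\bar k$-Lipschitz in $s$. Cutting $[0,R^2]$ into $n$ equal pieces and using orthogonality of increments, we get
\[
\E_{z_j}\big[(N^j_{R^2})^2\big]\le n\big(\bar kR^2/n+2\epsilon_j\big)^2.
\]
Let $j\to\infty$ and then $n\to\infty$, and apply Doob's inequality. This proves (i) up to time $\vartheta_j$. It remains to note that $\lim_{R\to\infty}\limsup_j\Pb_{z_j}(\vartheta_j<s)=0$ for every $s$.

(ii) Replacing $z_j$ by $(t_j+r_j^2s_j,x_j+r_j\xi_j)$, where $(s_j,\xi_j)\to(s,\xi)$, gives a flat sequence with parameter $\beta_0+\nu(\bar z)^\top\xi$. It is thus enough to prove convergence at $(0,0)$. Put
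\[
Y_s=(\Delta^{M_j})_{z_j,r_j}(s,\xi^j_s),\qquad D_s=Y_s-kw(\beta^j_s).
\]
By \eqref{eq:apriori}, flatness and the bound on $w(\beta)+(\beta^-)^2$, we have $|D_s|\le C_1+o(1)$, where $C_1$ does not depend on $R$. By \eqref{eq:dynamics} and $\frac12w''=w^+-1$,
\[
\d D_s\doteq\big(Y_s^+-kw^+(\beta^j_s)+o(1)\big)\d s=\big(p_sD_s+o(1)\big)\d s.
\]
Here $p_s\in[0,1]$ is the difference quotient of the positive part between $Y_s$ and $kw(\beta^j_s)$, taken to be $1$ if $D_s=0$. When $\beta^j_s>0$, we have $kw(\beta^j_s)\ge k(1-1/e)$, while \eqref{eq:apriori} gives $Y_s\ge-u_{z_j,r_j}(s,\xi^j_s)\ge-o(1)$. Hence $p_s\ge\frac12$ at these times, for large $j$. Optional stopping of $\exp(-\int_0^sp_l\d l)D_s$ at $\vartheta_j$ gives, for every $s>0$,
\[
\limsup_j|D_0|\le C_1\limsup_j\Pb_{z_j}(\vartheta_j<s)+C_1\E\Big[\exp\Big(-\frac12\int_0^s\one_{\{\beta_l>0\}}\d l\Big)\Big].
\]
Let $R\to\infty$ and then $s\to\infty$. Since Brownian motion spends infinite time in $(0,\infty)$, we obtain $D_0\to0$.
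\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
The expansion \eqref{eq:regular} is centered at $Z_{\tau^*}$, which is not yet known when the state enters the layer. Steps 1--3 deal with this.

\emph{Step 1: a uniformly regular set.} Fix $\epsilon>0$. We apply the theorems of Egorov and Lusin to the maps $z\mapsto u_{z,1/n}$ and their limit, under the law of $Z_{\tau^*}$ on $\cE$. This gives a compact set $G$ of regular points such that $\Pb(\cE,\ Z_{\tau^*}\notin G)\le\epsilon$, the map $\nu$ is continuous on $G$, and \eqref{eq:regular} is uniform on $G$. Expanding $u$ at a point of $G$ nearest to $z_j$, we see that
\begin{equation}\label{eq:flatsub}
\text{if $r_j\to0^+$ and $\dist(z_j,G)=O(r_j)$, then $(z_j,r_j)$ has a flat subsequence.}
\end{equation}

\emph{Step 2: distance to $G$.} We claim that there are $\delta,C_G>0$ such that
\begin{equation}\label{eq:distance}
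\dist(z,G)\le\delta\ \text{ and }\ \Pb_z(Z_{\tau^*}\in G)\ge\tfrac12\quad\Longrightarrow\quad\dist(z,G)\le C_G\sqrt{u(z)}.
\end{equation}
Otherwise there are points $z_j$ with $0<r_j:=\dist(z_j,G)\to0$, $u(z_j)=o(r_j^2)$ and $\Pb_{z_j}(Z_{\tau^*}\in G)\ge\frac12$. By \eqref{eq:flatsub} we may assume that $(z_j,r_j)$ is flat, and then $\beta_0\ge0$. A Brownian motion from $\beta_0\ge0$ spends positive time in $(0,\infty)$ during any interval $[0,s]$. Lemma \ref{lem:layer}(i) therefore gives $\Pb_{z_j}(A^j_s>0)\to1$ for every $s>0$. Since $A_{\tau^*}=0$, it follows that $(\tau^*-t_j)/r_j^2\to0$ in probability. By tightness of $\xi^j$, also $\dist(Z_{\tau^*},z_j)/r_j\to0$ in probability. But every point of $G$ is at distance at least $r_j$ from $z_j$, a contradiction.

\emph{Step 3: entering the layer.} Choose $R>\bar k$ such that $\sup_{t\le T}C_0(1+|X_t|^2)<R$ with probability at least $1-\epsilon$. Define $\iota_M=\inf\{t;\ u(Z_t)\le R/M\}$ and
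\begin{align*}
G_M&=\big\{z;\ u(z)=R/M,\ \dist(z,G)\le C_G\sqrt{R/M}\big\},\\
\cE_M&=\Big\{Z_{\iota_M}\in G_M,\ \sup_{t\le\iota_M}C_0(1+|X_t|^2)<R\Big\}\in\F_{\iota_M}.
\end{align*}
We have $\iota_M\uparrow\tau^*$. By the strong Markov property and the continuity of martingales,
\[
\Pb_{Z_{\iota_M}}(Z_{\tau^*}\in G)=\Pb(Z_{\tau^*}\in G|\F_{\iota_M})\to\one_G(Z_{\tau^*})\quad\text{a.s.}
\]
So on $\{Z_{\tau^*}\in G\}$, \eqref{eq:distance} shows that $Z_{\iota_M}\in G_M$ for all large $M$. Conversely, if $\cE_M$ occurs infinitely often, then $Z_{\tau^*}\in G$. Hence
\begin{equation}\label{eq:symdiff}
\limsup_M\Pb(\cE_M\,\triangle\,\cE)\le2\epsilon.
\end{equation}
On $\cE_M$ and up to time $\iota_M$, we have $Mu(Z)\ge R$ and $A=0$, and $\Delta^M(Z)<0$ by \eqref{eq:apriori}. For large $M$, none of our rules has stopped by then. After $\iota_M$, each acts as the same rule started at $Z_{\iota_M}$, except that the threshold of $\tau^M_{y_M}$ is lowered by $\iota_M/M\le T/M$.

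\emph{Step 4: inside the layer.} Take any $M_j\to\infty$ and $z_j\in G_{M_j}$, and put $r_j=M_j^{-1/2}$. By \eqref{eq:flatsub} we may pass to a flat subsequence. With $k=k(\bar z)$, we have $\beta_0=-\sqrt{R/k}<-a$. By Lemma \ref{lem:layer}, under $\Pb_{z_j}$ and in rescaled time,
\[
\big(M_ju(Z),\ M_j\Delta^{M_j}(Z),\ M_jA,\ \kappa(Z)\big)\to k\Big((\beta^-)^2,\ w(\beta),\ \int_0^\cdot\one_{\{\beta_l>0\}}\d l,\ 1\Big)
\]
in law for locally uniform convergence. By Skorokhod's representation we may assume a.s.\ convergence. Since $\beta$ spends zero time at $-a$, both clocks converge locally uniformly to
\[
\ell(s)=\int_0^s\one_{\{\beta_l>-a\}}\d l.
\]
If $\ell^{-1}$ is the right-continuous inverse, then $a+\beta\circ\ell^{-1}$ is a reflected Brownian motion from $0$ \cite[Theorem 6.3.1]{KS}, which we denote by $|B|$. As $|B_y|>0$ a.s., $\ell$ is strictly increasing near $\ell^{-1}(y)$. So the times at which the clocks reach their thresholds converge to $\ell^{-1}(y)$, and the gap is eventually positive at these times. Likewise, $\beta$ exceeds $c_\theta-a$ immediately after first reaching it, so the rescaled $\varsigma^{M_j}_\theta$ converges to this hitting time. In each case the vector in the statement converges to $k\,\Xi$.

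The sequence $z_j$ was arbitrary. Hence, for bounded continuous $F$, the $\Pb_z$-expectation of $F$ of this vector differs from $\E[F(k(z)\Xi)]$ by $o(1)$, uniformly in $z\in G_M$. In the same way, $\Pb_z(\hat\tau^M>t+\delta')$ for fixed $\delta'>0$ and $\Pb_z(\Delta^M(Z_{\hat\tau^M})<0)$ tend to zero uniformly on $G_M$. Now use the strong Markov property at $\iota_M$, the convergence $Z_{\iota_M}\to Z_{\tau^*}$ and \eqref{eq:symdiff}, and let $\epsilon\to0$. This proves the assertions on $\cE$ other than \eqref{eq:mean}. The argument also covers $y=\infty$ in case (b).

\emph{Step 5: the remaining paths and expectations.} Let $\Lambda^M=M(u\one_{\{\Delta^M\ge0\}})(Z_{\hat\tau^M})+MA_{\hat\tau^M}$. The time spent in $\cS\subset\{\Delta^M\ge0\}$ before $\hat\tau^M$ is at most $y_M/M$. Thus, by Lemma \ref{lem:basic},
\[
0\le\Lambda^M\le\sup_{t\le T}C_0(1+|X_t|^2)+\bar ky_M,
\]
and the $\Lambda^M$ are uniformly integrable. For $y=\infty$ this follows from the extra hypothesis instead. It\^o's formula gives $\E[\int_0^\zeta\one_{\{|B_s|>a\}}\d s]=\E[((|B_\zeta|-a)^+)^2]$. With Step 4, we obtain $\E[\Lambda^M\one_\cE]\to K\E[(|B_\zeta|-a)^2]$.

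On $\{\tau^*=0\}$, the path stays in $\cS\cap\{k>0\}$ for a positive time, during which $\d A_t=k(Z_t)\d t$ by \eqref{eq:dynamics}. In case (a), eventually $\hat\tau^M=y_M/M$, and $\Lambda^M\to k(Z_0)y$. In case (b), \eqref{eq:interior} gives $\liminf M\Delta^M(Z_0)\ge k(Z_0)>\theta\kappa(Z_0)$, so eventually $\hat\tau^M=0$ and $\Lambda^M=0$. In both cases $Z_{\hat\tau^M}\in\cS$ eventually.

On $\{\tau^*=T\}$, we have $A_T=0$ and $u(Z)>0$ on $[0,T)$. Then \eqref{eq:apriori} gives $\varsigma^M_0\to T$, and $\hat\tau^M\ge\varsigma^M_0$ for large $M$. Let $N$ be the continuous martingale with terminal value $\bar k\one_{\{\tau^*<T\}}+\int_0^{\tau^*}u(Z_s)\d s$. On $\{\tau^*=T\}$, by \eqref{eq:apriori} and the strong Markov property,
\[
\Lambda^M\le H(Z_{\hat\tau^M})=N_{\hat\tau^M}-\int_0^{\hat\tau^M}u(Z_s)\d s\to0.
\]
Adding the three contributions proves \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
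The set $\{\Delta^M\ge0\}$ is closed and contains $\{t=T\}$, so it contains $Z_{\rho^M_y}$. Thus (i) follows from \eqref{eq:regret} and \eqref{eq:mean}, since $y_M\to y$ is arbitrary. For the same reason,
\[
M(V-\cQ^M(y))=\Psi(y)+I_M(y)+o(1),\qquad I_M(y):=M\,\E\big[(u\one_{\{\Delta^M<0\}})(Z_{\tau^M_y})\big]\ge0,
\]
locally uniformly in $y>0$. This gives the lower bound in (ii). Next we substitute $y=\int_0^t\lambda^M(Z_s)\d s$, and note that $M\lambda^M=1$ on $\{\Delta^M<0\}$. For $0<y_1<y_2$,
\[
\int_{y_1}^{y_2}I_M(y)\d y=\E\Big[\int_{\tau^M_{y_1}}^{\tau^M_{y_2}}(u\one_{\{\Delta^M<0\}})(Z_t)\d t\Big]\to0,
\]
because both endpoints tend to $\tau^*$ in probability and $\sup_tu(Z_t)$ is integrable. This proves (ii).

For (iii), $\Psi$ is a quadratic in $\sqrt y$ with unique minimizer $y^*$, and $\Psi(y^*)<K/2$. Put $\Theta_M=M(V-\cQ^M(\hat y_M))$. The $L^1_{\rm loc}$ convergence gives $\limsup\Theta_M\le\Psi(y^*)$. Suppose that $\hat y_M\to y\in[0,\infty]$ along a subsequence, and fix $y_0\in(0,\infty)$.

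If $y=0$, then eventually $\tau^M_{\hat y_M}\le\tau^M_{y_0}$. By \eqref{eq:regret}, Fatou's lemma and the third coordinate of $\Xi$,
\[
\liminf\Theta_M\ge K\,\E\Big[\big((a-\max_{s\le y_0}|B_s|)^+\big)^2\Big].
\]
The right side tends to $K/2$ as $y_0\to0$, a contradiction. If $y=\infty$, then eventually $\tau^M_{\hat y_M}\ge\tau^M_{y_0}$, and the second coordinate gives $\liminf\Theta_M\ge K\E[((|B_{y_0}|-a)^+)^2]$. This is unbounded in $y_0$, again a contradiction. Hence $y\in(0,\infty)$, and (ii) gives $\Psi(y)\le\liminf\Theta_M\le\Psi(y^*)$. Therefore $y=y^*$ and $\Theta_M\to\Psi(y^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
The rule $\varsigma^M_\theta\wedge\rho^M_y$ stops in $\{\Delta^M\ge0\}$. So \eqref{eq:regret} and \eqref{eq:mean} give locally uniform convergence to $\Psi_\theta(y)=K\E[(|B_\zeta|-a)^2]$, with $\zeta$ as in case (b). As $y\to\infty$, bounded convergence gives the limit $K(c_\theta-a)^2=\frac K2(1+\log(1-\theta))^2$. For $\theta=0$ we have $\zeta=0$ and $\varsigma^M_0\le\rho^M_y$, which gives the claim on the greedy rule.

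For $\theta=\theta^*$ we have $|B_\zeta|\le a$, with equality unless $\zeta=y$. The process $e^{\pi^2s/4}\cos(\pi B_s/(2a))$ is a martingale, so $\E[\cos(\pi B_\zeta/(2a))]=e^{-\pi^2y/4}$. Since $(1-|x|)^2\le\cos(\pi x/2)$ on $[-1,1]$, we get $\Psi_{\theta^*}(y)\le Ka^2e^{-\pi^2y/4}$. Finally, a diagonal argument provides $\bar y_M\to\infty$ such that
\[
\sup_{1\le y\le\bar y_M}\big|M\Reg(\varsigma^M_{\theta^*}\wedge\rho^M_y)-\Psi_{\theta^*}(y)\big|\to0.
\]
This proves the last assertion.
\end{proof}

We shall twice use the following observation. Let $\Sigma\subset\cD$ be closed, and suppose that $\Pb_z(\varsigma^M_\theta\le t+h)\ge p_0>0$ for all $z\in\Sigma$. The strong Markov property at successive visits to $\Sigma$, spaced at least $h$ apart, gives
\begin{equation}\label{eq:geometric}
\Pb\Big(\int_0^{\varsigma^M_\theta}\one_\Sigma(Z_t)\d t>nh\Big)\le(1-p_0)^n,\qquad n=0,1,2,\dots
\end{equation}

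\begin{proof}[Proof of Theorem \ref{thm:boundary}]
We work on a closed Euclidean ball $U_1$ around $z_0$ on which \eqref{eq:smooth} holds and $\frac12\le|\sigma^\top\nabla_x\phi|^2\le2$. Put $\beta=\sqrt M\phi$, $\tilde Y=kw(\beta)$ and $D=M\Delta^M-\tilde Y$. By \eqref{eq:apriori},
\[
|D|=\big|M(u+\Delta^M)-k\big(w(\beta)+(\beta^-)^2\big)\big|\le C.
\]
On $\{\beta<-a\}$ we have $\tilde Y=k/2-Mu$, and $\cL u=k$ by \eqref{eq:dynamics}. Hence $\cL\tilde Y=-Mk+O(1)$ there. On $\{\beta\ge-a\}$, the functions $w$, $w'$ and $\beta w''(\beta)$ are bounded, so
\[
\cL\tilde Y=\tfrac12Mkw''(\beta)\big(1+O(|\beta|/\sqrt M)\big)+O(\sqrt M)=M(\tilde Y^+-k)+O(\sqrt M).
\]
Together with \eqref{eq:dynamics} and $(\Delta^M)^-\le u$, this gives
\begin{equation}\label{eq:D}
\d D(Z_t)\doteq(MpD+\varrho)(Z_t)\d t,\qquad|\varrho|\le C\big(1+\sqrt M\one_{\{\beta\ge-1\}}\big).
\end{equation}
Here $p\in[0,1]$ is again a difference quotient of the positive part. On $\{\phi\ge0\}$ both $\Delta^M$ and $\tilde Y$ are nonnegative, so $p=1$ there.

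We now build a barrier. Fix a nonincreasing $\chi\in C^2(\R)$ that is concave on $(-\infty,0]$, with $\chi'=-1$ on $(-\infty,-2]$, $\chi''=-1$ on $[-1,0]$, and $\chi=0$ on $[1,\infty)$. Note that $\chi(\beta)\ge\beta^-$. With $L=\sup_{U_1}|\cL\phi|$, set
\[
L_1=2+2(\|\chi'\|_\infty+2)L,\qquad L_2=2+\|\chi''\|_\infty+\|\chi'\|_\infty L,
\]
and shrink $U_1$ so that $L_1|\phi|\le1$. Define
\[
F=M^{-1/2}\big(L_2+\chi(\beta)\big)-L_1(\phi^-)^2.
\]
Then $L_2M^{-1/2}\le F\le C(M^{-1/2}+\phi^-)$. Off $\{\phi=0\}$, where $Z$ spends zero time,
\[
\cL F=\big(\tfrac12\sqrt M\chi''(\beta)-L_1\one_{\{\phi<0\}}\big)|\sigma^\top\nabla_x\phi|^2+\big(\chi'(\beta)+2L_1\phi^-\big)\cL\phi.
\]
On $\{\phi<0\}$ this is at most $-1-\frac14\sqrt M\one_{\{\beta\ge-1\}}$. On $\{\phi>0\}$ we have $\cL F-MF\le-2\sqrt M$. In both regions,
\begin{equation}\label{eq:barrier}
\cL F-MpF\le-1-\tfrac14\sqrt M\one_{\{\beta\ge-1\}}.
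\end{equation}

Let $U\subset U_2\subset U_1$ be concentric balls with a quarter and a half of the radius of $U_1$. For $z_1\in U_2$, put $\bar F(z)=C_1|z-z_1|^2+C_2F(z)$. Choose $C_1$ so that $\bar F\ge|D|$ on $\partial U_1$. Using \eqref{eq:barrier}, then choose $C_2$ so that $\cL\bar F-Mp\bar F\le-|\varrho|$. Neither constant depends on $M$ or $z_1$. By \eqref{eq:D} and the It\^o--Tanaka formula, the two processes $\exp(-M\int_{t_1}^tp(Z_s)\d s)(\bar F\pm D)(Z_t)$ are $\Pb_{z_1}$-supermartingales up to the exit time from $U_1$, at which they are nonnegative. Hence $|D(z_1)|\le C_2F(z_1)$, which proves \eqref{eq:expansion} on $U_2$.

Put $\beta_\theta=c_\theta-a>-1$. By \eqref{eq:expansion}, $M\Delta^M/k$ differs from $w(\beta)$ by at most $CM^{-1/2}(1+\beta^-)$. By concavity, $|w(\beta)-\theta|\ge w'(\beta_\theta+1)|\beta-\beta_\theta|$ for $\beta\le\beta_\theta+1$. For larger $\beta$, we have $w(\beta)-\theta\ge w'(\beta_\theta+1)$ and $\beta^-=0$. So for a suitable $C_\theta$ and large $M$, the function $M\Delta^M-\theta k$ has the sign of $\beta-\beta_\theta$ wherever $|\beta-\beta_\theta|\ge C_\theta M^{-1/2}$. This is \eqref{eq:sandwich} on $U_2$.

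For $\theta=\theta^*$, it follows that $(u\one_U)(Z_\varsigma)\le CM^{-2}$. In $U_2$, the process $\phi(Z)$ has bounded drift and quadratic variation rate at least $\frac12$. From any point of $U\cap\cS$ it therefore reaches $[C_{\theta^*}/M,\infty)$ within time $M^{-2}$, before $Z$ leaves $U_2$, with probability bounded below for large $M$. Then \eqref{eq:geometric} with $\Sigma=U\cap\cS$ and $h=M^{-2}$ bounds the second term in \eqref{eq:localregret}.
\end{proof}

For the examples we use a result of Lindgren and Monneau \cite[Theorems 1.2 and 1.7, Propositions 2.4 and 4.1, Corollary 3.5]{LM}, which extends work of Caffarelli, Petrosyan and Shahgholian \cite{CPS}. We state it with time reversed. Suppose that $u\ge0$ belongs to $W^{1,2}_p$ for all $p<\infty$ and solves
\begin{equation}\label{eq:obstacle}
\big(\partial_t+\tfrac12\tr\nabla_x^2\big)u=\tilde k\one_{\{u>0\}}
\end{equation}
near $z_0\in\partial\{u>0\}$, where $\tilde k$ is positive and H\"older continuous. Then $u(z)\le C\dist(z,z_0)^2$ for $z$ near $z_0$ with $t\ge t_0$. Moreover, as $r\to0$, the functions $u_{z_0,r}$ converge locally uniformly on $\{s\ge0\}$. The limit is either $\tilde k(z_0)((\nu^\top\xi)^-)^2$ with $|\nu|=1$, or a nonnegative polynomial $m_0s+\xi^\top Q\xi$ with $m_0+\tr Q=\tilde k(z_0)$.

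\begin{proof}[Proof of Propositions \ref{prop:put} and \ref{prop:detection}]
\emph{Step 1: monotonicity.} For the put, Tanaka's formula gives (A2) with $\bar k=\gamma P$. It is classical that, for $t<T$, the set $\cS$ is $\{x\le x^*(t)\}$, where $x^*$ is continuous and increasing with $0<x^*(t)<P$. On $\{x<P\}$, the function $u$ is nonincreasing in $t$ and nondecreasing in $x$ (see \cite[Section 25]{PS}).

In the detection problem $k$ is bounded, so (A2) holds. We have $u(z)=\sup_\tau\E_z[-\int_t^\tau k(X_s)\d s]$, and $k$ is strictly increasing in each coordinate. By time homogeneity and the comparison theorem for scalar SDEs, $u$ is nonincreasing in $t$ and in each $x_i$. The same formula shows that $k\ge0$ on $\cS\cap\{t<T\}$, so $k>0$ in the interior of $\cS_0$.

In both examples $[0,T]\times\cS_0\subset\cS$, which gives the second half of (A3).

\emph{Step 2: regularity.} Let $z_0\in\partial\cS$ with $0<t_0<T$. The definition of a regular point is invariant under smooth changes of the space variable. We pass to the coordinate $\sigma^{-1}\log x$ for the put, and to $\sigma_i^{-1}\log(x_i/(1-x_i))$ for detection. This preserves monotonicity, and gives $\cL=\partial_t+\frac12\tr\nabla_x^2+\tilde b^\top\nabla_x$ with $\tilde b$ smooth. Near $z_0$, the function $u$ belongs to $W^{1,2}_p$ for all $p<\infty$ and solves $\cL u=k\one_{\{u>0\}}$ (see \cite[Chapter 1]{Friedman}). In particular, $\nabla_xu$ is H\"older continuous and vanishes on $\cS$.

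We have $k(z_0)>0$. This is clear for the put. If $k(z_0)=0$ in the detection problem, then $\{k<0\}$ contains an open ball $O$ with $x_0\in\partial O$, because $\nabla_xk\ne0$. On $[t_0,T)\times O$ we have $u>0$ and $\cL u<0$. Hopf's lemma then gives $\nabla_xu(z_0)\ne0$, a contradiction.

Thus \eqref{eq:obstacle} holds near $z_0$ with $\tilde k=k-\tilde b^\top\nabla_xu>0$. A polynomial limit is impossible: nonnegativity and monotonicity in time force $m_0=0$, and monotonicity in each coordinate forces $Q_{ii}=0$. So $u_{z_0,r}$ converges on $\{s\ge0\}$ to a half-space solution.

For $t\le t_0$, we use $\cL u\ge0$ and compare $u$ on a small cylinder with the supersolution $C(|x-x_0|^2+C'(t_0-t))$. This extends the quadratic bound to a full neighborhood of $z_0$. By interior $W^{1,2}_p$ estimates, the functions $u_{z_0,r}$ are precompact for locally uniform convergence on $\R\times\R^d$. On $\{s<0\}$, every limit $\bar u$ has quadratic growth and solves
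\[
\min\big\{\bar u,\ k(z_0)-\big(\partial_s+\tfrac12\tr\nabla_\xi^2\big)\bar u\big\}=0,
\]
with the half-space solution as its value at $s=0$. By the comparison principle, $\bar u$ equals that solution for all $s$. This proves \eqref{eq:regular}, hence (A3), and completes the proof of Proposition \ref{prop:detection}.

\emph{Step 3: the remaining claims for the put.} We return to the original coordinate. The boundary $x^*$ is $C^\infty$ on $(0,T)$ (see \cite{CC,BX}). By Schauder estimates, $u$ is smooth up to the boundary from the continuation side. Smooth fit and $\cL u=k$ give $u=k(x-x^*(t))^2\psi$ on that side, where $\psi$ is smooth and equals $(\sigma x^*(t))^{-2}$ on the boundary. After extending $\psi$ smoothly, we obtain \eqref{eq:smooth} with $\phi=(x^*(t)-x)\sqrt\psi$.

It remains to show that $MA_{\varsigma^M_\theta}$ is uniformly integrable. Choose $n_0$ so large that
\[
(1-e^{-n_0})\,\Pb\Big(\sigma\max_{s\le n_0}W_s<n_0\Big)>\theta,
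\]
and put $h=(n_0+1)/M$. Let $z=(t,x)\in\cS$. If $t+h\ge T$, then $\varsigma^M_\theta\le t+h$. Otherwise, $X_{t+1/M}\le xe^{-n_0/\sqrt M}$ with probability at least some $p_0>0$, uniformly in $z$ and large $M$. From any such point $z'=Z_{t+1/M}$, apply \eqref{eq:interior} up to the exit time from $[t,t+h]\times(0,x]\subset\cS$. By the choice of $n_0$, we get $M\Delta^M(z')\ge\theta\kappa(z')$ for large $M$, uniformly in $z$ and $z'$. Hence $\Pb_z(\varsigma^M_\theta\le t+h)\ge p_0$ on $\cS$. By \eqref{eq:geometric}, the variables $MA_{\varsigma^M_\theta}$ have uniformly exponential tails. The limit in Proposition \ref{prop:put} now follows from \eqref{eq:regret} and \eqref{eq:mean} with $y=\infty$.
\end{proof}

\end{document}
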